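# A Short Proof of the Error Bound for Nearly Deterministic Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lane and Kaelbling gave a condition under which a stochastic package delivery problem can be replaced by a deterministic graph while changing the value of every policy by at most $\epsilon$. We prove their theorem, with its exact threshold, by comparing the two models one delivery at a time. The proof needs only the probability of one event and the sum of an arithmetic progression. It also removes the binomial approximation in the original argument, which bounds the error in the wrong direction.

## Introduction

Suppose that a robot sets out with $k$ packages and a plan for the order in which to deliver them. On each leg of the trip there is a small chance that it reaches the wrong recipient first, after which the rest of its route may be quite different. We would like to know when the cost of the planned route is a good estimate of the expected cost of the real one.

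Lane and Kaelbling (2002) answer this question with an explicit threshold on the failure probability. Their argument charges any failure for the entire trip and then truncates a binomial expansion. The truncation underestimates that charge, so the argument does not establish the stated threshold.

In this paper we use the fact that a failure cannot affect the deliveries that came before it. Accounting of this kind is familiar from other settings (Ross & Bagnell 2010; Lobel & Parr 2024), and here it gives the exact theorem in a few lines. We describe the model, give the proof, and then compare it with the earlier arguments.

## Formal Development

We use the notation of Lane and Kaelbling and the conventions of their analysis.

### The Macro Model

A state $s\in\widehat{\mathcal S}$ of the semi-Markov decision process $\widehat{\mathcal M}$ records the robot's location and which of the $k$ packages are outstanding. The actions are the macros $\mu=\{o_1,\dots,o_k\}$. Macro $o_j$ is available while package $j$ is outstanding. It steers toward that package's destination, $\mathrm{loc}(j)$, and stops as soon as some outstanding package is delivered. An episode that begins with $n\le k$ packages outstanding therefore lasts exactly $n$ transitions.

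A transition from $s$ to $s'$ under macro $a$ has expected cost $c(s,s'|a)\in[c_{\min},c_{\max}]$, and we put $\Delta_c=c_{\max}-c_{\min}$. A stationary policy $\pi$ assigns a macro to each nonterminal state. Its value $V_\pi(s)$ is the expected total undiscounted cost from $s$. (Writing costs as negative rewards has no effect on the absolute errors below.)

### The Deterministic Approximation

The *nominal outcome* of a macro is the delivery of its intended package. As in the original proof, this is taken to be its most likely outcome. Let $p$ be the smallest probability of a nominal outcome over all states and available macros, and let $\delta=1-p$.

In the deterministic model $G$, every macro has its nominal outcome. From $s_0=s$, the policy $\pi$ then follows a *nominal path* $s_0,s_1,\dots,s_n$, whose cost is

$$D_\pi(s)=\sum_{t=1}^n w_t,\qquad w_t=c(s_{t-1},s_t\,|\,\pi(s_{t-1})).$$

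We consider other ways of weighting the edges of $G$ after the proof.

## Analysis of the Approximation

The threshold below is defined when $k\ge2$, $\Delta_c>0$, and the square root is real. (If $k=1$ no macro can fail, and if $\Delta_c=0$ all transitions cost the same. In both cases $V_\pi=D_\pi$.)

**Theorem 1 (Lane & Kaelbling 2002)** *If*

$$\delta\le\frac{k-\sqrt{k^2+\frac{2\epsilon}{\Delta_c}(1-k)}}{k^2-k},$$

*then $|V_\pi(s)-D_\pi(s)|\le\epsilon$ for every stationary policy $\pi$ and every state $s\in\widehat{\mathcal S}$.*

**Proof:** Run $\pi$ from $s$ in $\widehat{\mathcal M}$, and let $C_t$ be the value of $c$ on the $t^{\text{th}}$ transition. With probability at least $p^t$ the first $t$ outcomes are all nominal, and then $C_t=w_t$. Otherwise $|C_t-w_t|\le\Delta_c$. Since $1-p^t=\delta(1+p+\dots+p^{t-1})$,

$$|\mathrm E[C_t]-w_t|\;\le\;\Delta_c(1-p^t)\;\le\;\delta\Delta_c\bigl(1+(t-1)p\bigr).\tag{1}$$

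Put $q=1-(k-1)\delta$. Summing over the at most $k$ deliveries gives

$$|V_\pi(s)-D_\pi(s)|\;\le\;\delta\Delta_c\Bigl(k+\tfrac{k(k-1)}2\,p\Bigr)\;=\;\tfrac12k\delta\Delta_c\,(k+q).\tag{2}$$

The hypothesis says that $\sqrt{k^2-2(k-1)\epsilon/\Delta_c}\le kq$. Hence $q\ge0$ and, after squaring,

$$\epsilon\;\ge\;\frac{k^2\Delta_c(1-q)(1+q)}{2(k-1)}\;=\;\tfrac12k\delta\Delta_c\,(k+kq).\tag{3}$$

As $q\le kq$, the bound in (2) is at most $\epsilon$. □

Because the theorem holds for all policies, the optimal values of $G$ and $\widehat{\mathcal M}$ differ by at most $\epsilon$. A policy that is optimal for $G$ is therefore within $2\epsilon$ of optimal when executed in $\widehat{\mathcal M}$.

The next two subsections are commentary, and the proof does not depend on them.

### Comparison to the Original Argument

The original proof bounds the error by $k\Delta_c(1-p^k)$. It then replaces $1-p^k$ by $k\delta-\binom k2\delta^2$ and solves for $\delta$. For $k\ge3$ and $\delta>0$, however, the replacement is strictly smaller than $1-p^k$, so the resulting expression has not been shown to bound the error.

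For example, take $k=3$, $\Delta_c=1$, and $\epsilon=0.81$. The theorem allows $\delta=0.1$, where the original bound is $0.813>\epsilon$. Equation 2 gives $0.57$.

### Other Edge Weights

Lane and Kaelbling's proof identifies $D_\pi$ with the cost of the nominal path, as we have done. Their description of the planner also refers to two related weights. One is the mean cost of a macro,

$$\bar c(s,a)=\sum_{s'}\Pr(s'|s,a)\,c(s,s'|a).$$

The other is the expected cost $d_j(i)\ge 0$ of traveling from $\mathrm{loc}(i)$ to $\mathrm{loc}(j)$ without stopping for other packages.

Our proof covers any weights $w(s,a)\in[c_{\min},c_{\max}]$ with $|w-\bar c|\le\delta\Delta_c$. To see this, let $\alpha\ge p^{t-1}$ be the probability that the first $t-1$ outcomes are nominal. On that event, the mean cost of the next macro is within $\delta\Delta_c$ of the $t^{\text{th}}$ weight $w_t$ on the nominal path. Otherwise it is within $\Delta_c$. Thus

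$$|\mathrm E[C_t]-w_t|\le\Delta_c(\alpha\delta+1-\alpha)=\Delta_c(1-\alpha p)\le\Delta_c(1-p^t),$$

and (1) still holds. In particular, Theorem 1 holds unchanged for $w=\bar c$.

For the travel costs, the Markov property gives, at a state $s$ with the robot at $\mathrm{loc}(i)$,

$$d_j(i)=\bar c(s,o_j)+\sum_{l\ne j}\Pr\bigl(o_j\text{ stops at }\mathrm{loc}(l)\mid s\bigr)\,d_j(l).\tag{4}$$

Each travel cost $d_j(\cdot)$ is the cost of a transition made when only package $j$ is outstanding, so $0\le d_j(i)-\bar c(s,o_j)\le\delta c_{\max}$. Theorem 1 therefore holds for these weights as well, provided that the cost range is measured from zero, so that $\Delta_c=c_{\max}$.

Some such proviso is necessary for these weights. Take $k=2$ and a T-shaped floor of four cells, with the start and the two destinations adjacent to a central hub. With probability $\eta>0$, let a move land uniformly at random on the current cell or one of its neighbors. Count only trips between distinct locations as transitions. Then only the first macro can fail, and by symmetry it does so with probability $\delta>0$. Also $d_1(2)=d_2(1)\ge2$, so (4) shows that the error at the start is $\delta\,d_1(2)\ge2\delta$.

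The location at which a macro stops is independent of its duration, because every visit to the hub has the same exit distribution. Hence, as $\eta\to0$, every transition cost tends to 2, and both $\delta$ and $\Delta_c$ tend to zero. Equation 4 shows that $\Delta_c$ remains positive. For small $\eta$, the choice $\epsilon=4\delta\Delta_c$ satisfies the hypothesis, since the threshold is then $1-\sqrt{1-2\delta}\ge\delta$. Yet this $\epsilon$ is smaller than the error.

## Related Work

Theorem 1 belongs to the family of *simulation lemmas* (Kearns & Singh 2002), and its authors credit the version of Kearns and Koller (1999) as their inspiration. The usual proof of such a lemma subtracts two Bellman equations and unrolls the resulting recursion. In our setting this gives $\frac12k\delta\Delta_c(k+1)$, which is (2) with $q$ replaced by 1. That exceeds the right side of (3) when $\delta>1/k$, whereas the theorem allows $\delta$ up to $1/(k-1)$. Keeping one factor of $p$ in (1) covers the whole range without a separate case.

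The closest work to ours is the tight simulation lemma of Lobel and Parr (2024, Appendix B). Consider two models with horizon $H$ and rewards in $[0,1]$, whose rewards differ by at most $\epsilon_R$ and whose transition distributions differ by at most $\epsilon_T$ in $L_1$. They bound the value error by

$$\sum_{t=0}^{H-1}\Bigl(1-(1-\epsilon_R)(1-\epsilon_T/2)^t\Bigr).$$

After rescaling costs, the choice $H=k$, $\epsilon_R=\delta$, $\epsilon_T=2\delta$ gives $\Delta_c\sum_{t=1}^k(1-p^t)$. Our first estimate in (1), summed over $t$, is thus a special case of their bound, and we do not claim it as new. Their proof treats two arbitrary stochastic models. It introduces the overlap of their state distributions, relates it to $L_1$ distance, bounds it by induction, splits the value difference into three inner products, and applies Hölder's inequality. (They note similar machinery in Jiang, Singh, & Tewari 2016.) When one model is deterministic, the single event that the robot is still on the nominal path replaces all of these steps. Lobel and Parr do not derive the threshold of Theorem 1, so a proof based on their lemma would still need a calculation such as (2) and (3).

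Splitting the cost at each time according to whether a mistake has already occurred is a standard coupling idea. Ross and Bagnell (2010) use it for their quadratic bound on compounding errors in imitation learning. Our contribution is to apply it to Theorem 1 and to observe that the second inequality in (1) leads directly to the exact threshold. We know of no earlier complete proof of that threshold.

## Conclusions

We have proved Lane and Kaelbling's bound for all policies, all states, and the full range of its parameters. Comparing costs one delivery at a time leaves enough slack to replace their binomial approximation with an exact arithmetic sum. Apart from the probability of nominal outcomes, the proof uses only a bounded cost range and a fixed number of transitions from each state, so it applies equally to other nearly deterministic tasks with those properties. As in the original theorem, the loss from restricting the robot to macro actions is a separate question.
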